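# Which Limit Laws Survive Privacy? A Convolution Theorem for Private Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a statistic $T$ has a limiting distribution, and that we want a differentially private estimator with the same one. Smith (STOC 2011) constructed such an estimator when $T$ is asymptotically normal at rate $\sqrt n$, under conditions on its bias and moments. We ask whether normality matters, and find that it does.

For root-$n$ statistics in any fixed dimension, we determine exactly which limit laws a private estimator can be guaranteed to have. A limit $L$ can always be converted into a private limit $L'$ if and only if every Gaussian that satisfies Stein's identity with $L$ is a convolution factor of $L'$. Normal limits and many non-normal ones can always be preserved. Laplace, logistic and Student limits cannot. At rates slower than $\sqrt n$ every limit law can be preserved, and at faster rates even the normal law cannot. All the positive results come from one black-box construction, which needs no moment assumptions.

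**Keywords:** Differential Privacy, Asymptotic Distribution, Convolution Theorem, Subsampling

## 1. INTRODUCTION

Smith [Smi11] proved that privacy is asymptotically free for a broad class of estimators. If $\sqrt n\,(T-\theta)$ is asymptotically normal, with small bias and a bounded third moment, then a private estimator has the same limit. His algorithm evaluates $T$ on disjoint blocks of the data and privately averages the results.

The proof depends on the fact that an average of normal variables is normal. Many estimators have other limits, including constrained and thresholded estimators, maxima of several means, and cube-root estimators. Averaging changes their limit laws, but some other private algorithm might preserve them. We therefore ask: *for which rates and limit laws is Smith's theorem true?*

At rate $\sqrt n$ the answer has the form of a convolution theorem. In one dimension it reads as follows.

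> Each law $L$ determines a number $s\ge 0$. Every root-$n$ statistic with limit $L$ has a private version with limit $N(0,s^2)$, and hence one with limit $N(0,s^2)*M$ for any $M$. No other limit can be guaranteed.

For example, the standard Laplace law has variance $2$ and inverse Fisher information $1$, while $s^2=2/\pi$. A statistic with a Laplace limit can thus always be replaced by a private one with less than a third of its asymptotic variance. Yet the Laplace law has no Gaussian factor, so it cannot always be reproduced privately.

**Previous Work.** Most results that preserve a limit law under privacy concern normal limits. Besides [Smi11], these include the work of Avella-Medina [AM21] on M-estimators. Chaudhuri and Hsu [CH12] relate private convergence rates to gross error sensitivity.

Linder et al. [LRSS25] and Steinke and Steinke [SS25] privatize arbitrary black-box functions, and Brown et al. [BLMS26] treat monotone ones. Their guarantees bound the error and do not identify its distribution. Private resampling methods [CDK24, S+25, PSLM26] give confidence sets, in some cases for non-normal limits. They start from a private estimator or from a sensitivity bound. We know of no earlier characterization of the limit laws that privacy permits.

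Banerjee, Durot and Sen [BDS19] showed, without privacy and under bias and moment conditions, that block averaging accelerates estimators slower than $\sqrt n$. Our result for slow rates rests on the same effect. Hájek's convolution theorem [Háj70] forces a Gaussian factor on regular estimators in locally asymptotically normal models. In our setting no such model is assumed, $T$ itself may have no Gaussian factor, and the factor is forced by privacy.

**Basic Tools.** The algorithm uses the Laplace and exponential mechanisms [DMNS06, MT07] and subsample-and-aggregate [NRS07]. It also uses subsampling [PRW99], subagging [BY02] and Hoeffding's decomposition [Hoe48]. The fact that finite variance gives a normal approximation at most scales goes back to Friedman, Katz and Koopmans [FKK66]. The constant $2/\pi$ is the one that bounds the linear part of a low-influence Boolean function [KKMO07].

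The lower bound combines Gaussian and Poisson experiments in the manner of Le Cam [LC86]. It uses simulation from randomized response, as in [KOV15], a square-function estimate of the type proved by Dorronsoro [Dor85], and secret sharing [Sha79]. Its last step is Bickel's proof of Hájek's theorem [BKRW93].

**Preliminaries.** The dimension $d$ is fixed. We write $\mathsf{SD}$ for total variation distance and
$$\mathsf{BL}(P,Q)=\sup\{|E_Pg-E_Qg| : |g|\le1,\ g\text{ is 1-Lipschitz}\}.$$
The metric $\mathsf{BL}$ metrizes convergence in distribution, written $\Rightarrow$, and $\mathsf{BL}\le2\,\mathsf{SD}$. Translates are denoted by subscripts: $L_u$ is the law of $Y+u$ for $Y\sim L$, and $f_u(y)=f(y-u)$. The standard normal c.d.f. and density are $\Phi$ and $\varphi$. In expressions $n^{-c}$, the constant $c>0$ may change from line to line.

**Differential Privacy.** The sample size is public. Two data sets are neighbors if they differ in one record.

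**Definition 1** ([DMNS06, DKM+06]). *An algorithm $A$ is $(\varepsilon,\delta)$-differentially private if $\Pr(A(x)\in E)\le e^\varepsilon\Pr(A(x')\in E)+\delta$ for all neighbors $x,x'$ and events $E$. If $\delta=0$, it is $\varepsilon$-differentially private.*

The definition implies $\mathsf{SD}(A(x),A(x'))\le\varepsilon+\delta$. Our lower bound uses only this consequence.

**Limit Laws and Their Factors.** We replace Smith's conditions on bias and moments with a polynomial speed of convergence. Throughout, $X$ is an i.i.d. sample of size $n$ from $P$, and $\alpha>0$.

**Definition 2 (Attainable Laws).** *A statistic $T:\mathcal D^*\to\mathbb R^d$* converges generically *to $L$ at $P$ with rate $n^\alpha$ if, for some $\theta=\theta(P)$ and some $c>0$,*
$$\mathsf{BL}\big(n^\alpha(T(X)-\theta),\,L\big)=O(n^{-c}).$$
*A law $L'$ is* attainable *from $L$ at rate $n^\alpha$ if the following holds for every $\mathcal D$, $T$ and $\varepsilon>0$. There is an $\varepsilon$-differentially private $A$ such that $n^\alpha(A(X)-\theta)\Rightarrow L'$ at every $P$ where $T$ converges generically to $L$ with that rate. The law $L$ is* free *if it is attainable from itself.*

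**Definition 3 (Factors).** *A positive semidefinite matrix $\Sigma$ is a* factor *of $L$ if $L=N(0,\Sigma)*M$ for some distribution $M$. It is an* infinitesimal factor *of $L$ if there are jointly distributed $Y\sim L$ and $W\sim N(0,\Sigma)$ with*
$$E[W\,g(Y)]=\Sigma\,E[\nabla g(Y)]\qquad\text{for all }g\in C_c^1(\mathbb R^d).\tag{1}$$

If $Y$ is $W$ plus an independent variable, then (1) is Stein's identity. So every factor is an infinitesimal factor. The converse can fail, and this is the obstruction to privacy.

### 1.1 Main Theorem

**THEOREM 4 (MAIN THEOREM).** *Let $L$ and $L'$ be distributions on $\mathbb R^d$.*

1. *If $\alpha<1/2$, then $L'$ is attainable from $L$.*
2. *If $\alpha=1/2$, then $L'$ is attainable from $L$ if and only if every infinitesimal factor of $L$ is a factor of $L'$.*
3. *If $\alpha>1/2$ and $L$ has an a.e. positive density $f$ with finite Fisher information (that is, $\nabla\sqrt f\in L^2$), then $L'$ is not attainable from $L$.*

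*The positive statements hold even for $\varepsilon=n^{-o(1)}$. The algorithm only evaluates $T$ on subsamples, of total size $n^{1+o(1)}$. When $L'=L$, it does not need to know $L$.*

*The negative statements hold against all $(\varepsilon,\delta)$-differentially private algorithms, for sufficiently small constants $\varepsilon,\delta>0$ depending on $L$, $L'$ and $\alpha$.*

In particular, a single algorithm reproduces every free root-$n$ limit law.

Write $U\le_{cx}V$ if $E\phi(U)\le E\phi(V)$ for all convex $\phi$. The following consequences are proved in Appendix A.

**COROLLARY 5.** *At rate $\sqrt n$:*

1. *If $L$ has covariance $C$, then $N(0,C)$ is attainable from $L$. Every normal law is free.*
2. *For $d=1$, the attainable laws are exactly those of the form $N(0,s^2)*M$. If $L$ has an absolutely continuous density $f$ with score $S=-f'/f$, then*
$$s=\max\{\sigma\ge0:\ \sigma S(Y)\le_{cx}N(0,1)\},\qquad Y\sim L.$$
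*Otherwise $s=0$. For the standard Laplace law, $s^2=2/\pi$.*
3. *The Laplace, logistic and Student laws are not free.*
4. *The law of the maximum of two independent standard normals is free. So is every law on $\mathbb R$ that is not equivalent to Lebesgue measure, such as a folded or thresholded normal.*

As in [Smi11], the guarantees are pointwise in $P$. A gain in precision may therefore be a form of superefficiency [BDS19]. Our hypothesis is incomparable with Smith's, and his theorem also allows polynomially small $\varepsilon$ and growing $d$. The statistic in our lower bound is built for the purpose: it rules out a general theorem, without saying that any familiar estimator is hard. For $\alpha>1/2$ we do not classify the laws outside the hypothesis of part 3.

## 2. THE ESTIMATORS

This section describes the private estimator and the hard statistic, and derives Theorem 4 from their properties. The lemmas are proved in Section 3 and the appendix.

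### 2.1 Locating $\theta$ and Learning $L$

Let $\alpha\le1/2$, $\varepsilon\le1$ and $1/\varepsilon=n^{o(1)}$. Set
$$r=\lceil\log\log n\rceil,\qquad \ell=\lceil(\log n)/\varepsilon\rceil,\qquad K=\big\lceil\exp\sqrt{\log\ell\cdot\log n}\,\big\rceil .$$
Then $r=\ell^{o(1)}$, $\ell=K^{o(1)}$ and $K=n^{o(1)}$.

Fix $g_1,g_2,\ldots\in C_c^\infty(\mathbb R^d)$ whose span is dense in $C_c^1$ for the norm $\|g\|_\infty+\|\nabla g\|_\infty$. Scale them so that their values, gradients and Hessians have norm at most $1$. Let $g=(g_1,\dots,g_r)^\top$, let $\nabla g$ be its $r\times d$ Jacobian, and put
$$\mu=E_L\,g,\qquad D=E_L\nabla g .$$

The first two steps of the algorithm use disjoint sets of $o(n)$ records.

**Step 1 (Pilot).** Evaluate $T$ on $\ell^2$ blocks of size $\lfloor n/\ell^3\rfloor$. In each coordinate, round the results $z_b$ to the grid $n^{-1}\mathbb Z\cap[-n,n]$. Select a grid point $y$ by the exponential mechanism with budget $\varepsilon/d$ and loss $\max(\#\{z_b<y\},\#\{z_b>y\})$. Call the resulting vector $\tilde\theta$.

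**Step 2 (Expectations under $L$).** On $\lfloor n^{1/4}\rfloor$ blocks $x_b$ of size $m=\lfloor\sqrt n\rfloor$, compute $y_b=m^\alpha(T(x_b)-\tilde\theta)$. Release the averages $\hat\mu$ of $g(y_b)$ and $\hat D$ of $\nabla g(y_b)$ by the Laplace mechanism with budget $\varepsilon$. Clip the entries of $\hat\mu$ to $[-1,1]$.

In the accuracy statements of Lemmas 6–8, $T$ converges generically to $L$ at $P$, and constants may depend on $T$ and $P$.

**LEMMA 6.** *With probability $1-o(1)$, we have $|\tilde\theta-\theta|\le\ell^2n^{-\alpha}$ and $|\hat\mu-\mu|+\|\hat D-D\|\le n^{-c}$.*

### 2.2 Subsampling at Many Scales

Divide the remaining records into $K$ blocks of size $N$, with $KN=(1-o(1))n$. Suppose first that $\alpha=1/2$. Let
$$m_j=4^j\lfloor N/(4^r\ell)\rfloor,\qquad j=1,\dots,r .$$
For large $n$ we have $\ell\le N/m_j\le\ell^3$.

**Step 3 (Block summaries).** In each block and for each $j$, draw $\ell^4$ independent ordered subsamples $x'$ of size $m_j$, each without replacement. Let $U_j$ be the average of $g(\sqrt{m_j}\,(T(x')-\tilde\theta))$ over them. The summary of the block is
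$$\Psi=\frac1r\sum_{j=1}^r\sqrt{N/m_j}\,(U_j-\hat\mu).$$

**Step 4 (Aggregation).** Release the averages $\bar\Psi$ of $\Psi$ and $\hat\Gamma$ of $\Psi\Psi^\top$ over the blocks by the Laplace mechanism with budget $\varepsilon$, and symmetrize $\hat\Gamma$. Compute the generalized least squares quantities
$$\hat\Omega=\hat\Gamma+I/r,\qquad\hat\Sigma=(\hat D^\top\hat\Omega^{-1}\hat D)^{-1},\qquad\hat B=\hat\Sigma\hat D^\top\hat\Omega^{-1}.\tag{2}$$
Draw $G\sim N(0,I/r)$. Output $\hat\Sigma$ and
$$\hat\theta=\tilde\theta+(KN)^{-1/2}\,\hat B\,(\sqrt K\,\bar\Psi+G).$$

For $\alpha<1/2$ one scale suffices. The summary of a block $x$ is $\Psi=g(N^\alpha(T(x)-\tilde\theta))-\hat\mu$. We release $\bar\Psi$ as before, and output $\hat\Sigma=0$ and
$$\hat\theta=\tilde\theta+N^{-\alpha}(\hat D^\top\hat D)^{-1}\hat D^\top\bar\Psi .$$
In either case, if a matrix to be inverted is not positive definite, we output $\hat\theta=\tilde\theta$ and $\hat\Sigma=0$.

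The three releases use disjoint records. Each is $\varepsilon$-differentially private given the earlier ones and the subsample indices. Hence the whole algorithm is $\varepsilon$-differentially private, for every $T$.

We now describe the covariance of $\hat\theta$ for $\alpha=1/2$. Let $Y_j=\sqrt{m_j}\,(T(X_1,\dots,X_{m_j})-\theta)$. Let $F_j$ be the average of $g(Y_j)$ over all orderings of its $m_j$ inputs. Define
$$\psi_j(x)=\sqrt{m_j}\,\big(E[F_j\mid X_1=x]-EF_j\big),\qquad\psi=\frac1r\sum_j\psi_j,\qquad\Gamma=E\,\psi\psi^\top .$$
The sum $m_j^{-1/2}\sum_i\psi_j(X_i)$ is an orthogonal projection of $F_j-EF_j$. So each coordinate of $\psi_j$ has variance at most $1$, and the entries of $\Gamma$ lie in $[-1,1]$. Define the deterministic matrices $\Omega,\Sigma_n,B$ by (2), with $\Gamma,D$ in place of $\hat\Gamma,\hat D$.

**LEMMA 7 (COVARIANCE).** *The sequence $\Sigma_n$ is well defined for large $n$ and is bounded. Each of its limit points is an infinitesimal factor of $L$.*

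**LEMMA 8 (ACCURACY).** *If $\alpha=1/2$, then $\mathsf{BL}(\sqrt n(\hat\theta-\theta),N(0,\Sigma_n))\to0$, and $\hat\Sigma-\Sigma_n\to0$ in probability. If $\alpha<1/2$, then $n^\alpha(\hat\theta-\theta)\to0$ in probability.*

**Proof Idea: Why Many Scales Help.** At a single sample size, the linear part of $g(Y_j)$ may be dominated by rare records, so it need not be nearly Gaussian. But normalized sums of one square-integrable function are nearly Gaussian at most of the sizes $m_1,\dots,m_r$. We apply this to the function $B\psi$. The normal equations of least squares then become identity (1).

### 2.3 A Statistic That Resists Privacy

We treat two cases together.

* **Case I.** Here $\alpha=1/2$ and $\Sigma\ne0$ is an infinitesimal factor of $L$. Definitions 2 and 3 respect invertible linear maps, so we assume $\Sigma=\mathrm{diag}(I_k,0)$. We write $W=(Z,0)$ with $Z\sim N(0,I_k)$.
* **Case II.** Here $\alpha>1/2$, $L$ is as in part 3 of Theorem 4, and $k=d$.

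Identify $\mathbb R^k$ with the first $k$ coordinates. In the lower bound, translations, gradients, convolutions and Fourier transforms of functions act on these coordinates. Densities and norms refer to the measure $\Lambda$, the product of Lebesgue measure on $\mathbb R^k$ and the marginal of $L$ on the other coordinates.

The next lemma holds by hypothesis in Case II. Case I is proved in Appendix A.

**LEMMA 9.** *$L$ has a density $f$ that is positive $\Lambda$-a.e., and $q=\sqrt f$ satisfies $\nabla q\in L^2$. In particular $\|q_u-q\|_2=O(|u|)$.*

Let $H\subset\mathbb Q^k$ be finite and nonempty. A *hint of level $i\ge0$* about $h\in H$ equals $h$ with probability $2^{-i}$, and is otherwise uniform on $H$. A *hint source* is a sequence of rates $\lambda_i\ge0$ with
$$\sum_i\lambda_i4^{-i}<\infty.\tag{3}$$
Run for time $t$, the source produces a Poisson$(t\lambda_i)$ number of hints of each level $i$. All counts and hints are independent, and hints are labelled by level. A *configuration* is a pair $(H,\eta)$ with $\eta\in(0,1)$ rational.

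**LEMMA 10 (EXACT SAMPLING).** *Each configuration has a hint source with the following property. For every $t\in(0,1]$, there is a randomized procedure, not depending on $h\in H$, that outputs an exact sample from $L_{t^\alpha h}$. Its input is the hints about $h$ produced in time $t$ and, in Case I only, an independent draw from $N(\sqrt t\,h/(1-\eta),I_k)$.*

Hints are of little use to a private algorithm. The strong ones occupy few records, and by (3) the weak ones carry little information in total. We build a statistic that relies on hints at infinitely many sample sizes.

**The distributions.** List configurations $(H_j,\eta_j)$, $j\ge1$, so that each appears infinitely often. Choose integers $0=n_0<n_1<\cdots$ growing so fast that, for $j\ge1$,
$$n_j^\alpha\sum_{i>j}n_i^{-\alpha}\max_{h\in H_i}|h|\le2^{-n_j}.\tag{4}$$
Let $\mathbb F_j$ be a finite field with more than $\max(|H_j|,\,n_j8^{n_j+1})$ elements, and encode $H_j$ injectively in it.

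A distribution $P$ in our family $\mathcal P$ is specified by two choices for each $j$. One is a point $h_j\in H_j$. The other is a polynomial $Q_j$ over $\mathbb F_j$, of degree at most $n_j$, whose constant term encodes $h_j$. The parameter is
$$\theta=\sum_jn_j^{-\alpha}h_j .$$
A record contains a uniform seed in $[0,1]$. For each *stage* $j$ it also contains the following, all independent:

* a share $(x,Q_j(x))$, with $x$ uniform on $\mathbb F_j\setminus\{0\}$;
* the hints about $h_j$ that the source of $(H_j,\eta_j)$ produces in time $1/n_j$;
* in Case I, a draw from $N\big(h_j/((1-\eta_j)\sqrt{n_j}),\,I_k\big)$.

**The statistic.** Given $m$ records with $n_{j-1}<m\le n_j$, the statistic $T$ first recovers $h_1,\dots,h_{j-1}$ by interpolation. It outputs $0$ if there are too few distinct shares. Next it pools the stage-$j$ hints and divides the sum of the stage-$j$ Gaussians by $\sqrt m$. These are the inputs of Lemma 10 for $t=m/n_j$. Using the first seed, it draws $V\sim L_{t^\alpha h_j}$ and outputs
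$$\sum_{i<j}n_i^{-\alpha}h_i+m^{-\alpha}V .$$

**LEMMA 11 (HARDNESS).** *The statistic $T$ converges generically to $L$ with rate $n^\alpha$ at every $P\in\mathcal P$.*

*Suppose that for every $\beta>0$, some $(\beta,\beta)$-differentially private $A$ satisfies $n^\alpha(A(X)-\theta)\Rightarrow L'$ at every $P\in\mathcal P$. Then we are in Case I, and $\Sigma$ is a factor of $L'$.*

### 2.4 Putting the Pieces Together

PROOF OF THEOREM 4. Lemma 11 gives part 3 and the necessity in part 2, since the zero matrix is a factor of every law.

For the positive statements, run Steps 1–4 and then add noise as follows. Let $\tau_i=E_{L'}g_i$, or let $\tau_i=\hat\mu_i$ if the target is the unknown law $L$. From a fixed countable, weakly dense set of distributions, choose the first $\hat M$ that comes within $1/r$ of the infimum of
$$\sum_{i\le r}2^{-i}\,\big|E_{N(0,\hat\Sigma)*M}\,g_i-\tau_i\big|.\tag{5}$$
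Output $\hat\theta+n^{-\alpha}\zeta$ with $\zeta\sim\hat M$. This is post-processing, so privacy is retained.

Put $\Sigma_n=0$ if $\alpha<1/2$. By Lemma 7, every subsequence has a further subsequence along which $\Sigma_n$ tends to an infinitesimal factor $\Sigma$ of $L$. We then have $L'=N(0,\Sigma)*M$ for some $M$, by hypothesis if $\alpha=1/2$ and trivially otherwise.

Along this subsequence, Lemmas 6 and 8 show that the infimum in (5) tends to $0$ in probability. The $g_i$ determine weak convergence to a probability measure, so $N(0,\hat\Sigma)*\hat M\to L'$ in probability. Dividing characteristic functions gives $\hat M\to M$ in probability.

Since $M$ is deterministic, conditioning on the released values shows that the characteristic function of $n^\alpha(\hat\theta-\theta)+\zeta$ tends to that of $N(0,\Sigma)*M=L'$. This limit does not depend on the subsequence. □

## 3. DETAILED ANALYSIS

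### 3.1 Analysis of the Pilot

PROOF OF LEMMA 6. By tightness and the law of large numbers, with probability $1-o(1)$ at least three quarters of the rounded estimates lie within $O((\ell^3/n)^\alpha)$ of $\theta$.

The loss has sensitivity $1$, a median has loss at most $\ell^2/2$, and the grid has $O(n^2)$ points. So with probability $1-o(1)$ the selected point has loss at most $\ell^2/2+O((\log n)/\varepsilon)<3\ell^2/4$. It then lies in every interval containing three quarters of the estimates. Since $3\alpha<2$, the first claim follows.

In Step 2, the shift $m^\alpha|\tilde\theta-\theta|$ is then $O(n^{-c})$, so the law of $y_b$ is within $O(n^{-c})$ of $L$ in $\mathsf{BL}$. The entries of $g$ and $\nabla g$ are bounded and Lipschitz, so the averages have bias $O(n^{-c})$. Their sampling error is $O_P(n^{-1/8+o(1)})$ and the Laplace noise is $O_P(n^{-1/4+o(1)})$. □

### 3.2 Analysis of the Multiscale Estimator

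PROOF OF LEMMA 7. *Boundedness.* If $v\cdot E_L\nabla g_i=0$ for all $i$, then $L$ is invariant under translation along $v$, which forces $v=0$. So some fixed number $r_0$ of initial rows of $D$ have rank $d$. Hence $D^\top D$ is bounded below, and $D$ has a left inverse $B_0$ consisting of a fixed $d\times r_0$ matrix padded with zeros. The Gauss–Markov theorem gives $\Sigma_n\preceq B_0\Omega B_0^\top=O(1)$.

From the definitions,
$$B\Omega=\Sigma_nD^\top,\qquad B\Omega B^\top=\Sigma_n.\tag{6}$$
Since $\Omega\succeq I/r$, it follows that $\|B\|=O(\sqrt r)$.

*A coupling.* Let $\xi=B\psi$. This function has mean zero and covariance $B\Gamma B^\top\preceq\Sigma_n$. Put
$$C_j=E\big[\xi\xi^\top\mathbf 1\{|\xi|\le\sqrt{m_j}\}\big],\qquad W_j=m_j^{-1/2}\sum_{i\le m_j}\xi(X_i)+G_j,$$
where $G_j\sim N(0,\Sigma_n-C_j)$ is independent of the data. Let $(W,Y)=(W_j,Y_j)$ for an independent uniform index $j\le r$. Then $Y\Rightarrow L$ and $E|W|^2=O(1)$.

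By symmetry of the sum, $E[W_j\,g(Y_j)^\top]=E[\xi\psi_j^\top]$. Averaging over $j$ and using (6),
$$E[W\,g(Y)^\top]=B\Gamma=\Sigma_nD^\top-B/r=\Sigma_nD^\top+O(r^{-1/2}).\tag{7}$$

*The variable $W$ is nearly Gaussian.* Fix $v\in\mathbb R^d$ and let $x=v\cdot\xi/\sqrt{m_j}$. Where $|\xi|\le\sqrt{m_j}$, use $|e^{ix}-1-ix+x^2/2|\le|x|^3$. Elsewhere use $|e^{ix}-1-ix|\le2|x|$. This gives
$$m_j\Big|Ee^{ix}-1+\frac{v^\top C_jv}{2m_j}\Big|=O(\delta_j),\qquad\delta_j=E\Big[|\xi|^2\min\Big(\frac{|\xi|}{\sqrt{m_j}},\frac{\sqrt{m_j}}{|\xi|}\Big)\Big].$$
Since $|a^m-b^m|\le m|a-b|$ on the unit disc,
$$\big|Ee^{iv\cdot W_j}-e^{-v^\top\Sigma_nv/2}\big|=O(\delta_j+1/m_j).$$
The numbers $\sqrt{m_j}$ form a geometric progression of ratio $2$, so $\sum_j\delta_j\le4E|\xi|^2=O(1)$. Averaging over $j$, the characteristic function of $W$ at $v$ is within $O(1/r)$ of that of $N(0,\Sigma_n)$.

*The limit.* Suppose $\Sigma_n\to\Sigma$ along a subsequence. Along a further subsequence, $(W,Y)$ converges in law to a pair with marginals $N(0,\Sigma)$ and $L$. By (7) and uniform integrability of $W$, this pair satisfies (1) for each $g_i$. By density it satisfies (1) on $C_c^1$. □

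PROOF OF LEMMA 8. Condition on outputs of Steps 1 and 2 that satisfy Lemma 6. All bounds below are uniform over such outputs. The block summaries $\Psi_1,\dots,\Psi_K$ are then i.i.d. Let $u=N^\alpha(\theta-\tilde\theta)$, so that $|u|\le\ell^2K^{-\alpha}$.

Suppose $\alpha=1/2$. Taylor's theorem and generic convergence give, entrywise,
$$EU_j=Eg\big(Y_j+\sqrt{m_j/N}\,u\big)=\mu+\sqrt{m_j/N}\,Du+O\big((m_j/N)|u|^2+n^{-c}\big).$$
Therefore
$$E\Psi=Du+O(K^{-1+o(1)}).\tag{8}$$

To find the covariance of $\Psi$ we make three approximations, each entrywise.

* Replacing $\tilde\theta$ by $\theta$ changes $\Psi$ by at most $|u|\le\ell^{-1/2}$.
* After that replacement, $U_j$ is within $\ell^{-2}$ in $L^2$ of the complete U-statistic with kernel $F_j$.
* That U-statistic is within $m_j/N$ in $L^2$ of its linear part $EF_j+(\sqrt{m_j}/N)\sum_{i\le N}\psi_j(X_i)$. Indeed, in Hoeffding's decomposition the variance of the degree-$a$ part of the kernel is multiplied by $\binom{m_j}a/\binom Na\le(m_j/N)^a$.

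Since $\ell\le N/m_j\le\ell^3$, each entry of $\Psi-E\Psi$ is within $O(\ell^{-1/2})$ in $L^2$ of the corresponding entry of $N^{-1/2}\sum_i\psi(X_i)$. Hence $\|\mathrm{Cov}\,\Psi-\Gamma\|=O(r\ell^{-1/2})$.

The entries of $\Psi$ are at most $2\ell^{3/2}$ in absolute value. So the Laplace noise in Step 4 is $O_P(K^{-1+o(1)})$, and the sampling error of $\hat\Gamma$ is $O_P(K^{-1/2+o(1)})$. Together with (8), this gives $\|\hat\Gamma-\Gamma\|=O_P(r\ell^{-1/2})$, which is smaller than every power of $1/r$.

The matrices $D$, $\Omega$, $\Omega^{-1}$ and $\Sigma_n$ have norms polynomial in $r$. It follows that $\hat\Sigma-\Sigma_n$ and $\hat B-B$ are also smaller than every power of $1/r$, in probability.

Now $\hat B\hat D=I$, so by (8),
$$\sqrt{KN}\,(\hat\theta-\theta)=\hat B\big(\sqrt K(\bar\Psi-\hat Du)+G\big)=B\Big(K^{-1/2}\sum_b(\Psi_b-E\Psi)+G\Big)+o_P(1).$$
The main term has covariance $B\Omega B^\top+o(1)=\Sigma_n+o(1)$. Its non-Gaussian summands are independent and bounded by $K^{-1/2+o(1)}$. The Lindeberg central limit theorem finishes this case.

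Suppose $\alpha<1/2$. The same Taylor expansion gives $\bar\Psi=\hat Du+O_P\big(K^{o(1)}(K^{-2\alpha}+K^{-1/2})\big)$. The matrix $D^\top D$ is bounded below as before. Hence
$$n^\alpha|\hat\theta-\theta|=O_P\big(K^{o(1)}(K^{-\alpha}+K^{\alpha-1/2})\big),$$
which tends to $0$. □

### 3.3 Analysis of the Sampler

Fix a configuration. Constants in this subsection may depend on it and on $L$.

Consider functions $\rho_{t,h}$, indexed by $h\in H$ and all sufficiently small $t>0$. Call the family *tame* if
$$\Delta_t:=\max_h|\rho_{t,h}-f|\le qM_j+b_t\qquad\text{whenever }4^{-j-1}<t\le4^{-j},$$
for nonnegative functions with $\sum_{j\ge0}4^j\|M_j\|_2^2<\infty$ and $\|b_t\|_1=O(t)$.

For a tame family, define the nonincreasing function
$$\omega(a)=\sup_t\ t^{-1}\!\int(\Delta_t-af)_+\ \le\ O(1)+\sum_j4^{j+1}\!\int(qM_j-aq^2)_+ .$$
Pointwise, $\int_0^\infty(qM_j-aq^2)_+\,da=M_j^2/2$. So $\omega$ is integrable on $(0,1)$, and in particular finite. Where $\Delta_t>2af$, we have $\Delta_t-af\ge\max(af,\Delta_t/2)$. Therefore
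$$\int_{\{\Delta_t>2af\}}f\le\frac{t\,\omega(a)}a,\qquad\int_{\{\Delta_t>2af\}}\Delta_t\le2t\,\omega(a).\tag{9}$$

**LEMMA 12.** *For each tame family of probability densities there is a hint source such that, for all small $t$, the hints about $h$ produced in time $t$ suffice to sample exactly from $\rho_{t,h}$.*

PROOF. Let $a_i=2^{-i-6}$ and $\lambda_i=4\omega(a_i)/a_i$. Condition (3) holds because $\sum_ia_i\omega(a_i)\le2\int_0^1\omega$.

Fix $t$ and drop it from the subscripts. We split $\rho_h$ into pieces whose dependence on $h$ matches the levels of the hints. Let
$$A_0=\{\Delta>2a_0f\},\qquad A_i=\{2a_if<\Delta\le4a_if\}\quad(i\ge1).$$
These sets partition $\{\Delta>0\}$. Put $w_i=\int_{A_i}f$, $p_0=\int_{A_0}(f+\Delta)$, and $p_i=w_i/4$ for $i\ge1$. By (9), $2p_i\le t\lambda_i$ for all $i$. Take $t$ small enough that $p_0\le1/4$. Then $\sum_ip_i\le1/2$.

Let $f^*=f\mathbf 1_{A_0^c}/(1-w_0)$. For $i\ge1$, let $\kappa_i=(f\mathbf 1_{A_i}+w_if^*)/8$. Define
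$$\pi_{0,h}=\rho_h\mathbf 1_{A_0}+\Big(p_0-\int_{A_0}\rho_h\Big)f^*,\qquad
\pi_{i,h}=\kappa_i+(\rho_h-f)\mathbf 1_{A_i}-\Big(\int_{A_i}(\rho_h-f)\Big)f^* .$$
Each $\pi_{i,h}$ has mass $p_i$, and $\pi_{0,h}\ge0$. For $i\ge1$ we have $|\pi_{i,h}-\kappa_i|\le32a_i\kappa_i=2^{-i-1}\kappa_i$. Writing $\bar\pi_i$ for the average of $\pi_{i,h}$ over $h$, we get
$$\pi_{i,h}\ge(1-2^{-i})\,\bar\pi_i\qquad(i\ge0).\tag{10}$$
Since $\rho_h$ and $f$ both integrate to $1$, the remainder is
$$\pi_\infty:=\rho_h-\sum_{i\ge0}\pi_{i,h}=(1-p_0)f^*-\sum_{i\ge1}\kappa_i .$$
It does not depend on $h$. It is nonnegative because $\sum_i\kappa_i\le f^*/4$.

A hint $\tilde h$ of level $i$ lets us sample from $\pi_{i,h}/p_i$. We draw from
$$\big(\bar\pi_i+2^i(\pi_{i,\tilde h}-\bar\pi_i)\big)/p_i ,$$
which is a density by (10) and has expectation $\pi_{i,h}/p_i$ over $\tilde h$. A hint of smaller level also works, since we can weaken it by randomizing.

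Let $x=p_0+\dots+p_i\le1/2$. A hint of level at most $i$ is present with probability at least $1-e^{-2x}\ge x$. By this stochastic domination, we can use the hint counts alone to draw an index $I\in\{0,1,\dots,\infty\}$ that has $\Pr(I=i)=p_i$ for finite $i$ and is at least the smallest level present. If $I=i<\infty$, we sample from $\pi_{i,h}/p_i$. Otherwise we sample from the normalized $\pi_\infty$. The output has density $\rho_h$. □

Identity (1) lets the Gaussian observation imitate a shift of $L$ to first order. The next lemma shows that the error is tame.

**LEMMA 13.** *In Case I there is a tame family of probability densities $\rho_{t,h}$ with the following property. For each small $t$, some randomized map not depending on $h$ sends $N(\sqrt t\,h/(1-\eta),I_k)$ to a density $\chi_{t,h}$ with*
$$f_{\sqrt t\,h}=(1-\eta)\chi_{t,h}+\eta\,\rho_{t,h}.\tag{11}$$

PROOF. Let $4^{-j-1}<t\le4^{-j}$, $\sigma=2^{-j}$, $u=\sqrt t\,h$ and $v=u/(1-\eta)$. Let $\gamma$ be the density of $N(0,\sigma^2I_k)$.

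*A first map.* On input $z$, draw $Y$ from its conditional law given $Z=z$ in the coupling (1), and add independent noise with density $\gamma$. The likelihood ratio of $N(v,I_k)$ to $N(0,I_k)$ satisfies $E|e^{v\cdot Z-|v|^2/2}-1-v\cdot Z|=O(t)$. By (1), the output density on input $N(v,I_k)$ is therefore
$$\chi_{t,h}=\gamma*f-(v\cdot\nabla\gamma)*f+O_{L^1}(t).$$
Define $\rho_{t,h}$ by (11). For now it may take negative values. In terms of the signed measure $\nu_u=\delta_u-\gamma+u\cdot\nabla\gamma$, where $\delta_u$ is a point mass,
$$\rho_{t,h}-f=\eta^{-1}\nu_u*f-\nu_0*f+O_{L^1}(t).$$

The measure $\nu_u$ has total mass $0$ and $\int|w|^2\,d|\nu_u|(w)=O(t)$. Integrate the identity $f_w=f+2q(q_w-q)+(q_w-q)^2$ against it. By Lemma 9,
$$\nu_u*f=2q\,(\nu_u*q)+O_{L^1}(t).$$

*Tameness.* It now suffices, for each $h$, to bound $|\nu_{s\sigma h}*q|$ for all $s\in[0,1]$ by one function $M_j$ with $\sum_j4^j\|M_j\|_2^2<\infty$. By the Sobolev embedding $H^{3/4}[0,1]\subset C[0,1]$, we may take $M_j(y)$ to be a constant times the $H^{3/4}$ norm of $s\mapsto(\nu_{s\sigma h}*q)(y)$. The bound then holds a.e. for almost every $s$, and hence for every $s$ by continuity in $L^2$.

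The Fourier transform of $\nu_{s\sigma h}$ at $\xi$ is $m(s,\sigma\xi)$, where
$$m(s,\xi)=e^{-is\,h\cdot\xi}-e^{-|\xi|^2/2}(1-is\,h\cdot\xi).$$
For $|\xi|\le1$, both $m$ and $\partial_sm$ are $O(|\xi|^2)$. For $|\xi|>1$, we have $m=O(1)$ and $\partial_sm=O(|\xi|)$. Interpolating between $L^2$ and $H^1$ gives $\|m(\cdot,\xi)\|_{H^{3/4}}=O(\min(|\xi|^2,|\xi|^{3/4}))$. By Plancherel's theorem,
$$\sum_j4^j\|M_j\|_2^2\le C\int|\hat q|^2\sum_j4^j\min\big(|2^{-j}\xi|^4,|2^{-j}\xi|^{3/2}\big)\le C'\int|\xi|^2|\hat q|^2<\infty .$$

*Positivity.* Let $E=\{\Delta_t>f/2\}$. By (9), $\int_E(f+\Delta_t)=O(t)$. Also $\int_Ef_u\le2\int_Ef+2\|q_u-q\|_2^2=O(t)$. So (11) gives $\int_E\chi_{t,h}=O(t)$.

Modify the map so that an output in $E$ is replaced by a fresh draw from $L$ conditioned on $E^c$. Redefine $\chi_{t,h}$ accordingly, and $\rho_{t,h}$ by (11). On $E$ we now have $\rho_{t,h}=f_u/\eta\ge0$. Off $E$, it was at least $f/2$ and has decreased by $O(t)f$. So it is a probability density for small $t$. It has changed by $O(t)$ in $L^1$, so the family is still tame. □

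PROOF OF LEMMA 10. First let $t\le t_0$, for a small $t_0>0$. In Case I, apply the map of Lemma 13 to the Gaussian input with probability $1-\eta$. Otherwise sample from $\rho_{t,h}$ by Lemma 12.

In Case II the family $f_{t^\alpha h}$ is itself tame, so Lemma 12 applies directly. Indeed $|f_u-f|\le2q|q_u-q|+(q_u-q)^2$. For $u=t^\alpha h$, the last term has $L^1$ norm $O(t)$. The first is at most $qM_j$, where
$$M_j=2\max_h\int_0^{4^{-j\alpha}}|h\cdot\nabla q_{sh}|\,ds .$$
Here $\|M_j\|_2=O(4^{-j\alpha})$, and $\sum_j4^{j(1-2\alpha)}<\infty$.

Now let $t\in[t_0,1]$, in either case. The mass of $\min_hf_{t^\alpha h}$ is positive and continuous in $t$, so it is at least some $p>0$. Increase $\lambda_0$ until $e^{-t_0\lambda_0}\le p$. For small $t$, the extra hints can be discarded by thinning.

If no level-$0$ hint arrives, sample from the normalized minimum. This contributes a subdensity that lies below $f_{t^\alpha h}$ for every $h$. If a level-$0$ hint arrives, we know $h$, and we sample from the normalized difference between $f_{t^\alpha h}$ and that subdensity. □

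### 3.4 Analysis of the Hard Statistic

PROOF OF LEMMA 11. *Convergence.* Let $n_{j-1}<m\le n_j$. If interpolation fails at a stage $i<j$, then at least $m-n_i$ evaluation points repeat one of at most $n_i$ earlier values. This has probability at most $2^m8^{-(n_i+1)(m-n_i)}\le4^{-m}$. There are fewer than $m$ such stages.

When interpolation succeeds, (4) shows that $m^\alpha(T-\theta)$ is within $2^{-m}$ of $V-t^\alpha h_j$, which has law $L$. So the $\mathsf{BL}$ error is $O(2^{-m})$.

*Privacy removes the hints.* Fix a configuration $(H,\eta)$ and $\tau>0$. Let $j$ be a stage with this configuration, and let the sample size be $n_j$. Obtain $X^\circ$ from $X$ by replacing the value of every stage-$j$ hint with an independent uniform element of $H$.

The hints of level at most $i_0$ occupy at most $\sum_{i\le i_0}\lambda_i$ records in expectation. A hint of level $i$ has $\chi^2$-divergence at most $|H|4^{-i}$ from uniform, and this also bounds its Kullback–Leibler divergence. We apply privacy to the levels up to $i_0$ and Pinsker's inequality to the rest. For every $P\in\mathcal P$ and every $(\beta,\beta)$-differentially private $A$, this gives
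$$\mathsf{SD}(A(X),A(X^\circ))\le2\beta\sum_{i\le i_0}\lambda_i+\Big(|H|\sum_{i>i_0}\lambda_i4^{-i}\Big)^{1/2}.$$
By (3), we can choose $i_0$ and then $\beta$, independently of $j$, to make this at most $\tau$. Let $A$ be the algorithm that the hypothesis provides for this $\beta$.

*Reduction to a Gaussian experiment.* Draw $P$ at random, choosing all the $h_i$ and all nonconstant coefficients of the $Q_i$ independently and uniformly. By dominated convergence, the average over $P$ of $\mathsf{BL}(n^\alpha(A(X)-\theta),L')$ tends to $0$. Choose a stage $j$ with our configuration so late that this average is at most $\tau/|H|$ at $n=n_j$.

Given $h_j=h$, the variable
$$V^\circ=n_j^\alpha\Big(A(X^\circ)-\sum_{i\ne j}n_i^{-\alpha}h_i\Big)$$
is then within $3\tau$ of $L'_h$ in $\mathsf{BL}$.

The values of $Q_j$ at $n_j$ or fewer nonzero points are independent of its constant term. So the only inputs to $V^\circ$ whose joint law depends on $h_j$ are the stage-$j$ Gaussians.

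In Case II there are no Gaussians, so $\mathsf{BL}(L'_h,L'_{h'})\le6\tau$ for all $h,h'\in H$. Since $H$ and $\tau$ are arbitrary, $L'$ would be invariant under a nonzero translation. This is impossible.

In Case I, the normalized sum of the Gaussians is sufficient for $h_j$. So some randomized map $R$ sends $N(h/(1-\eta),I_k)$ to within $3\tau$ of $L'_h$, for every $h\in H$.

*The Gaussian factor.* Let $H\ni0$ increase to $\mathbb Q^k$ while $\eta,\tau\to0$. For $Z\sim N(0,I_k)$, the pairs $(Z,R(Z))$ are tight. Let $(Z,V)$ be a limit point. A change of measure and uniform integrability of the likelihood ratios give, for all $h\in\mathbb Q^k$ and $\xi\in\mathbb R^d$,
$$E\,e^{i\xi\cdot V+h\cdot Z}=e^{h\cdot h/2+i\xi'\cdot h}\,\widehat{L'}(\xi).$$
Here $\xi'$ consists of the first $k$ coordinates of $\xi$, and $\widehat{L'}$ is the characteristic function of $L'$.

Both sides are entire functions of $h\in\mathbb C^k$, so we may set $h=-i\xi'$. This yields
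$$\widehat{L'}(\xi)=e^{-|\xi'|^2/2}\,E\,e^{i\xi\cdot(V-(Z,0))}.$$
Hence $\Sigma$ is a factor of $L'$. □

## APPENDIX

## A. PROPERTIES OF INFINITESIMAL FACTORS

By multiplying with cutoff functions, (1) extends to bounded $C^1$ functions with bounded gradient. It also extends to linear functions when $E|Y|^2<\infty$.

PROOF OF LEMMA 9 IN CASE I. Let $g$ be smooth, with bounded gradient and values in a compact subinterval of $(0,1)$. Put $G(u)=Eg(Y+u)$ for $u\in\mathbb R^k$. For a unit vector $v$, identity (1) gives
$$v\cdot\nabla G(u)=E[(v\cdot Z)\,g(Y+u)]\le\varphi(\Phi^{-1}(G(u))).$$
The inequality holds because, among $[0,1]$-valued variables with a given mean, the indicator of an upper tail of $v\cdot Z$ maximizes the expectation. So $\Phi^{-1}\circ G$ is 1-Lipschitz. Approximating indicators in $L^1(L+L_u)$ gives
$$L_u(E)\le\Phi\big(\Phi^{-1}(L(E))+|u|\big)\qquad\text{for all Borel }E.\tag{12}$$
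This is the inequality that defines Gaussian differential privacy [DRS22].

In particular, all the $L_u$ have the same null sets. So $L$ is equivalent to $L*N(0,\Sigma)$, which is equivalent to $\Lambda$. This gives the positive density $f$.

Let $S(y)=E[Z\mid Y=y]$, and let $\gamma$ be the density of $N(0,\sigma^2I_k)$. By (1), $\nabla(\gamma*f)=-\gamma*(Sf)$. The Cauchy–Schwarz inequality then gives
$$4\big\|\nabla\sqrt{\gamma*f}\big\|_2^2\le\int|S|^2f\le k .$$
As $\sigma\to0$, $\sqrt{\gamma*f}\to q$ in $L^2$. Hence $\nabla q\in L^2$. □

PROOF OF COROLLARY 5.

*Part 1.* Linear functions in (1) give $E[WY^\top]=\Sigma$. So $C-\Sigma=\mathrm{Cov}(Y-W)\succeq0$. Thus $\Sigma$ is a factor of every normal law with covariance $C$.

*Part 2.* Suppose $\sigma^2>0$ is an infinitesimal factor, and write $W=\sigma Z$. Then (1) says that the distributional derivative of $L$ is the finite measure $-\sigma^{-1}E[Z\mid Y=y]\,L(dy)$. So $L$ has an absolutely continuous density, and $\sigma S(Y)=E[Z\mid Y]\le_{cx}Z$.

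For the converse we use Strassen's theorem [Str65]: integrable $U\le_{cx}Z$ can be coupled so that $E[Z\mid U]=U$. Apply it to $U=\sigma S(Y)$, and make $Z$ independent of $Y$ given $U$. Then $E[Z\mid Y]=\sigma S(Y)$, and integration by parts gives (1).

The score has mean zero and is not identically zero, so the admissible $\sigma$ form a compact interval $[0,s]$. Theorem 4 now gives the description of the attainable laws.

For the Laplace law, $S(Y)$ is a uniform sign. The convex function $|\cdot|$ shows that $s\le E|Z|=\sqrt{2/\pi}$. Equality holds because $E[Z\mid\mathrm{sign}\,Z]=\sqrt{2/\pi}\,\mathrm{sign}\,Z$.

*Part 3.* Each of these laws has a bounded score. A mean-zero variable bounded by $b$ is dominated in convex order by $b\,\mathrm{sign}\,Z$, so $s>0$. A law with a nonzero factor has a density that extends to an entire function, and none of these densities does.

*Part 4.* By Lemma 9, a law on $\mathbb R$ that is not equivalent to Lebesgue measure has $s=0$.

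For the maximum, write $\max(Z_1,Z_2)=(Z_1+Z_2)/2+|Z_1-Z_2|/2$. The two terms are independent, so $1/2$ is a factor. If $\sigma^2>0$ is an infinitesimal factor, then (12), rescaled and applied to $E=(-\infty,-x]$ and $u=-x$, gives
$$1/4\le\Phi\big(\Phi^{-1}(\Phi(-x)^2)+x/\sigma\big).$$
As $x\to\infty$, $\Phi^{-1}(\Phi(-x)^2)\sim-\sqrt2\,x$. So $\sigma^2\le1/2$. Every infinitesimal factor is therefore a factor, and the law is free. □
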